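# Optimal Generalization Bounds for Stable Algorithms via Markov Cotype

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk of a learning algorithm is at most its uniform stability plus its error in minimizing the empirical risk. In Euclidean space, regularization makes this bound minimax optimal. In this paper, we ask for which norms some algorithm can make it optimal, and we answer with an exponent $\kappa$ derived from Ball's linear Markov cotype. Let $n^{-\alpha}$ be the Rademacher rate of the space. Let $n^{-\sigma}$ be the best rate at which stability and excess risk can vanish together on all convex Lipschitz problems. We prove $\sigma\ge\kappa$ in every Banach space, and $\sigma\le\alpha/(1+\alpha-\kappa)$ in every space that contains an $\ell_r$-sum of copies of itself. For such spaces, our theorems show that 1) uniform stability attains the optimal exponent if and only if $\kappa=\alpha$; 2) if it does so at a rate faster than $n^{-1/3}$, the space is online learnable; 3) the threshold $1/3$ is sharp. In particular, stable algorithms can be optimal in a space that has no uniformly convex regularizer.

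## 1 Introduction

A standard way to analyze a learning algorithm is to bound two quantities: how much its loss changes when one training example is replaced, and how far it is from minimizing the empirical risk. Their sum bounds the excess risk (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2010). The argument does not depend on the dimension, and it also gives exponential tail bounds (Bousquet, Klochkov, and Zhivotovskiy 2020).

Two general devices make an algorithm uniformly stable in a normed space. The first is regularization, which has efficient implementations beyond the Euclidean case (Attia and Koren 2022; Vary, Martínez-Rubio, and Rebeschini 2025). It needs a uniformly convex function, so the rate it certifies is the rate of *online* learning (Sridharan and Tewari 2010; Srebro, Sridharan, and Tewari 2011). That rate can be much slower than the statistical one, or even trivial. The second device is subsampling, with which Shalev-Shwartz et al. (2010) proved that every learnable problem has a stable learner. It needs no geometry, but it turns a rate $n^{-\alpha}$ into $n^{-\alpha/(1+\alpha)}$.

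Neither device tells us what the *best* stable algorithm can do. Dagan and Feldman (2020) settled this question for binary classification up to logarithms, and Chakraborty, Luo, and Barber (2026) did so for several estimation problems. Soloff, Barber, and Willett (2024) treat Banach spaces, but under an average-case notion of stability. We know of no characterization of the norms for which uniform stability reaches the statistical rate. We give one, and obtain the following results.

(1) In every Banach space, every convex Lipschitz problem has a deterministic algorithm whose stability and excess risk decay with the *Markov exponent* $\kappa$ of the space. This recovers the rates of regularization without using a regularizer.

(2) Conversely, a gap between $\kappa$ and the Rademacher exponent $\alpha$ slows down every stable algorithm. This holds in all self-similar spaces, which include $\ell_p$, $L_p$, the Schatten classes, and $\ell_2(X)$ for every Banach space $X$. In these spaces, stability is optimal exactly when $\kappa=\alpha$.

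(3) Every space that is not online learnable has $\kappa\le1/3$, and some such space has $\kappa=\alpha=1/3$. There our algorithm attains the optimal exponent $1/3$, whereas subsampling gives $1/4$ and regularization is unavailable.

The duality between Lipschitz maps and reversible Markov chains behind (1) comes from Ball (1992). Result (3) is in the spirit of the theorem that private learning implies online learning (Alon et al. 2019), except that here the implication holds only above a critical rate.

## 2 Preliminaries

This section defines the learning problem and collects the geometric notions that we need.

### 2.1 Convex Learning and its Stability

Let $Y$ be an infinite-dimensional real Banach space with dual $Y^*$ and unit ball $B_Y$. A *problem in $Y$* consists of a compact convex set $W\subseteq B_Y$, an instance space $\mathcal Z$, and a bounded measurable loss $l(w,z)$ that is convex and $1$-Lipschitz in $w$. For a distribution $\mathcal P$ and a sample $S\in\mathcal Z^n$, write
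$$R(w)=\mathbb E_{z\sim\mathcal P}\,l(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^n l(w,z_i).$$
An algorithm $A$, possibly randomized, returns $A_S\in W$. Two samples are *neighbors* if they differ in one position.

**Definition 2.1** (Uniform Stability). The stability $\beta(A)$ is the supremum of $|\mathbb E_A l(A_S,z)-\mathbb E_A l(A_{S'},z)|$ over neighbors $S,S'$ and $z\in\mathcal Z$.

### 2.2 Geometry of the Parameter Space

The *exponent* of a bounded sequence $(a_n)$ is $\sup\{c\ge0:a_n=\mathcal O(n^{-c})\}$. The *Rademacher exponent* $\alpha\in[0,1/2]$ is the exponent of
$$\sup_{x_1,\dots,x_n\in B_{Y^*}}\mathbb E\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|,$$
where the $\varepsilon_i$ are independent random signs. We use two classical facts.

**Fact A** (Maurey and Pisier 1976). If $p$ is the supremum of the Rademacher types of $Y^*$, then $Y^*$ contains almost isometric copies of every $\ell_p^N$. Hence $\alpha=1-1/p$. By duality, for every $N$ there are $x_1,\dots,x_N\in B_{Y^*}$ such that each $a\in\mathbb R^N$ with $\|a\|_{1/\alpha}\le1/2$ equals $(\langle x_i,y\rangle)_{i\le N}$ for some $y\in B_Y$.

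**Fact B** (James 1972; Pisier 1975; Sridharan and Tewari 2010). The following are equivalent: $Y$ is superreflexive; $Y$ has an equivalent uniformly convex norm; online learning of $1$-Lipschitz convex losses on $B_Y$ has sublinear regret. We then call $Y$ *online learnable*. These properties fail if and only if, for some $c>0$ and every $N$, there are $y_1,\dots,y_N\in B_Y$ and $x_1,\dots,x_N\in B_{Y^*}$ with $\langle x_a,y_b\rangle=c\,\mathbf 1[a\le b]$. In that case one may take $c=1/2$.

A *chain* means a stationary reversible Markov chain $(X_j)$ on a finite set $V$. It is specified by a symmetric law of $(X_0,X_1)$. We write $P$ for its transition operator and $M_t=\frac1t\sum_{j=0}^{t-1}P^j$.

**Definition 2.2** (Markov Exponent). Let
$$\mu(t)=\sup\ \mathbb E\,\|M_tf(X_0)-M_tf(X_1)\|,$$
where the supremum is over all chains and all $f:V\to B_Y$. The Markov exponent $\kappa$ is the exponent of $(\mu(t))$.

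This is a bounded version of Ball's linear Markov cotype, with the Cesàro means of Mendel and Naor (2014). Their martingale argument shows that a $q$-uniformly convex space has $\mu(t)=\mathcal O(t^{-1/q})$. Indeed, the $t$ increments of the martingale $P^{t-j}f(X_j)$ have average expected norm $\mathcal O(t^{-1/q})$ (Pisier 1975). By stationarity, this bounds $\mathbb E\|M_tf(X_1)-PM_tf(X_0)\|$, and $\|PM_tf-M_tf\|\le2/t$.

**Definition 2.3** (Self-Similarity). The space $Y$ is self-similar if $\ell_r(Y)$ is isomorphic to a subspace of $Y$ for some $1\le r<\infty$.

Table 1 compares the two known devices with ours.

| Device | Applies to | Stability | Empirical error | Exponent |
|---|---|---|---|---|
| Regularization | $q$-uniformly convex $Y$ | $(\lambda n)^{-1/(q-1)}$ | $\lambda$ | $1/q$ |
| Subsampled ERM | linear losses | $m/n$ | $m^{-\alpha}$ | $\alpha/(1+\alpha)$ |
| Theorem 3.1 | all problems | $T^{-\kappa}$ | $T^{1-\kappa}/n$ | $\kappa$ |

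*Table 1: Guarantees up to constants and arbitrarily small losses in the exponents. Here $\lambda$, $m$ and $T$ are tuning parameters.*

## 3 Generalization Analysis

We first define the best rate available to stable algorithms, and then bound it from both sides. Complete proofs are in the appendices.

### 3.1 Excess Risk and its Decomposition

Define the worst-case excess risk and the empirical error by
$$\mathcal E(A)=\sup_{\mathcal P}\Big(\mathbb E R(A_S)-\min_WR\Big),\qquad \rho(A)=\sup_S\Big(\mathbb E_AR_S(A_S)-\min_WR_S\Big).$$
Exchanging a training example with a fresh one gives $\mathbb E[R(A_S)-R_S(A_S)]\le\beta(A)$. Since $\mathbb E\min R_S\le\min R$, we obtain
$$\mathcal E(A)\le\beta(A)+\rho(A).\tag{1}$$

The *stable exponent* $\sigma$ is the exponent, in $n$, of
$$\sup_{\text{problems in }Y}\ \inf_A\ \max\{\beta(A),\mathcal E(A)\}.$$
All our bounds on $\sigma$ remain true if the maximum is replaced by $\beta(A)+\rho(A)$, or if only linear losses are allowed.

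The benchmark for $\sigma$ is $\alpha$, which is the minimax exponent for linear losses. ERM attains it by symmetrization. To see that no algorithm does better, put $c=(2n)^{-\alpha}/2$. Fact A gives vectors $y_b$, for $b\in\{\pm1\}^{2n}$, with $\langle x_i,y_b\rangle=cb_i$. Let $W$ be their convex hull, and sample uniformly from the losses $-b_ix_i$ for a random $b$. At least half of the signs remain unseen, so every algorithm has expected excess risk at least $c/2$. Thus $\sigma\le\alpha$, and we say that *stability is optimal in $Y$* if $\sigma=\alpha$.

### 3.2 Upper Bounds for General Spaces

The following theorem converts Markov smoothing into a stable algorithm.

**Theorem 3.1.** *Suppose that $\mu(t)\le Ct^{-\theta}$ for all $t$, where $0\le\theta\le1$. For every problem in $Y$, every $n$ and every $T>0$, there is a deterministic algorithm such that, for all neighbors $S,S'$,*
$$\|A_S-A_{S'}\|\le2CT^{-\theta},\qquad\rho(A)\le\frac{3CT^{1-\theta}}{n}.$$

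The theorem controls the output itself, and hence also $\beta(A)$. Although $\mu$ is defined by averages, both conclusions hold for every sample.

*Proof Sketch of Theorem 3.1:*

*Step 1:* By the minimax theorem, it is enough to satisfy any given weighted average of the constraints. The weights define a chain on samples.

*Step 2:* We average exact empirical minimizers along this chain for about $T$ steps. The definition of $\mu$ bounds the resulting instability. Convexity and reversibility bound the empirical error by $T/n$ times that instability.

Taking $T=n$ and applying (1) gives the next statement.

**Corollary 3.2.** *Under the same assumption, some algorithm has $\beta(A)\le2Cn^{-\theta}$ and $\mathcal E(A)\le5Cn^{-\theta}$. Consequently, $\kappa\le\sigma\le\alpha$ in every space.*

### 3.3 Lower Bounds for Self-Similar Spaces

We next show that when Markov smoothing falls short of the Rademacher rate, so does every stable algorithm.

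**Theorem 3.3.** *If $Y$ is self-similar, then*
$$\sigma\le\frac{\alpha}{1+\alpha-\kappa}.$$
*The bound holds for randomized algorithms, and already for finitely many linear losses on a polytope.*

The proof rests on two lemmas. The first extracts a witness of slow smoothing that persists for $k$ steps.

**Lemma 3.4.** *Let $\kappa<\theta<1$. There is $c_\theta>0$ such that, for infinitely many $k$, the following exist: a number $\nu\ge c_\theta k^{-\theta}$, a chain with rational probabilities, a map $u:V\to B_Y$, and an antisymmetric map $x:V\times V\to B_{Y^*}$, for which*
$$\phi(j):=2\,\mathbb E\langle x(X_0,X_1),P^ju(X_0)\rangle$$
*satisfies $|\phi(j)|\le\nu$ for all $j\ge0$ and $\phi(j)\ge0.8\nu$ for $0\le j\le k$.*

The second places this witness on a family of data sets. Let $\mathbb F$ be the free group on two generators, and let $\Sigma$ consist of the generators and their inverses.

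**Lemma 3.5.** *Take $k,\nu$ as in Lemma 3.4, with $k$ large, and let $1\le r<\infty$. There are a finite set $H$ with a right $\mathbb F$-action, $k$-element sets $Z_h$, vectors $U_h\in\ell_r(Y)$, and functionals $x_{h,s}\in\ell_r(Y)^*$, for $h\in H$ and $s\in\Sigma$. The vectors and functionals have norm at most one. With $\Delta(h,h')=|Z_h\setminus Z_{h'}|/k$, they satisfy:*

*(a) $\Delta(h,hs)=1/k$;*

*(b) $x_{hs,s^{-1}}=-x_{h,s}$;*

*(c) $\sum_{s\in\Sigma}\langle x_{h,s},U_{h'}\rangle\ge\nu\big(\frac12-28\Delta(h,h')\big)$ for all $h,h'$.*

*Proof Sketch of Theorem 3.3:*

*Step 1:* Using Fact A, we build a problem in which hypothesis $h'$ has excess risk of order $k^{-\alpha}\Delta(h,h')$ when the data are uniform on $Z_h$. By (c), an accurate algorithm has total loss of order $\nu$ on the four test instances $x_{h,s}$.

*Step 2:* By (b), the average of these losses over $h$ is a sum of differences between adjacent distributions. By (a), each difference is at most $\beta(A)n/k$. Hence an accurate algorithm has stability at least of order $k\nu/n$.

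The two bounds together give the characterization.

**Corollary 3.6.** *Stability is optimal in a self-similar space if and only if $\kappa=\alpha$.*

## 4 Optimal Stability and Online Learnability

We now ask whether the condition $\kappa=\alpha$ requires a uniformly convex regularizer to exist. The answer changes at the exponent $1/3$.

**Theorem 4.1.** *If $Y$ is not online learnable, then $\mu(t)\ge t^{-1/3}/20$ for every $t$.*

**Theorem 4.2.** *There is a self-similar space $Y_0$ that is not online learnable, has $\alpha=1/3$, and satisfies $\mu(t)=\mathcal O(t^{-1/3}\log t)$.*

**Corollary 4.3.** *A self-similar space is online learnable if $\sigma=\alpha>1/3$, and also if $\sigma>3/7$. The first implication fails at $\sigma=\alpha=1/3$.*

Indeed, if $Y$ is not online learnable, Theorems 3.3 and 4.1 give $\sigma\le\alpha/(\alpha+2/3)$. This is at most $3/7$, and it is smaller than $\alpha$ when $\alpha>1/3$. The last claim follows from Theorem 4.2 and Corollary 3.2.

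Table 2 lists three examples. In the last row, $E$ is the nonreflexive space of type 2 constructed by James (1978).

| Space | Online learnable | $\alpha$ | $\kappa$ | $\sigma$ |
|---|---|---|---|---|
| $\ell_q$, $2\le q<\infty$ | yes | $1/q$ | $1/q$ | $1/q$ |
| $Y_0$ | no | $1/3$ | $1/3$ | $1/3$ |
| $\ell_2(E^*)$ | no | $1/2$ | $\le1/3$ | $\le3/7$ |

*Table 2: Rademacher, Markov and stable exponents.*

In the first row, regularization already attains the optimum. In the second, every online learner suffers linear regret, yet every convex Lipschitz problem has a deterministic stable algorithm with exponent $1/3$. In the third, linear losses are learnable at the Euclidean rate, but no algorithm can certify that rate through (1) on all domains.

## 5 Conclusion

We have characterized the self-similar Banach spaces in which uniform stability attains the optimal learning exponent. They are the spaces whose Markov and Rademacher exponents agree. Above the exponent $1/3$ this condition forces online learnability, and at $1/3$ it does not. Three questions remain. We have not determined the exact value of $\sigma$ when $\kappa<\alpha$, or whether self-similarity is needed in Theorem 3.3. Also, the algorithm of Theorem 3.1 comes from a minimax argument, and we do not know how to implement it efficiently.

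## References

Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.

Arzhantseva, G.; Guentner, E.; and Špakula, J. 2012. Coarse non-amenability and coarse embeddings. *GAFA*.

Attia, A., and Koren, T. 2022. Uniform stability for first-order empirical risk minimization. *COLT*.

Ball, K. 1992. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*.

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *JMLR*.

Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. *COLT*.

Bowen, L. 2003. Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata*.

Chakraborty, A.; Luo, Y.; and Barber, R. F. 2026. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Dagan, Y., and Feldman, V. 2020. PAC learning with stable and private predictions. *COLT*.

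Deroin, B.; Kleptsyn, V.; Navas, A.; and Parwani, K. 2013. Symmetric random walks on Homeo$^+(\mathbb R)$. *Ann. Probab.*

James, R. C. 1972. Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69.

James, R. C. 1978. Nonreflexive spaces of type 2. *Israel J. Math.*

Maurey, B., and Pisier, G. 1976. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*

Mendel, M., and Naor, A. 2014. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*.

Moore, J. T. 2013. Amenability and Ramsey theory. *Fund. Math.*

Ostrovskii, M. 2012. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*

Pisier, G. 1975. Martingales with values in uniformly convex spaces. *Israel J. Math.*

Pisier, G., and Xu, Q. 1987. Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* 1267.

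Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR*.

Soloff, J. A.; Barber, R. F.; and Willett, R. 2024. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

Srebro, N.; Sridharan, K.; and Tewari, A. 2011. On the universality of online mirror descent. *NIPS*.

Sridharan, K., and Tewari, A. 2010. Convex games in Banach spaces. *COLT*.

Vary, S.; Martínez-Rubio, D.; and Rebeschini, P. 2025. Black-box uniform stability for non-Euclidean empirical risk minimization. *AISTATS*.

Willett, R. 2011. Property A and graphs with large girth. *J. Topol. Anal.*

## 6 Appendices

### 6.1 Proof of Theorem 3.1

First assume that $\mathcal Z$ is finite. For a map $u:\mathcal Z^n\to W$, put $e_S(u)=R_S(u(S))-\min_WR_S$. Consider the finite family of functions
$$\|u(S)-u(S')\|\quad(S,S'\text{ neighbors}),\qquad \frac nT\,e_S(u)\quad(S\in\mathcal Z^n).$$
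They are nonnegative, continuous and convex on the compact convex set $W^{\mathcal Z^n}$. We claim that some $u$ makes all of them at most $2CT^{-\theta}$. By the minimax theorem, it suffices to prove this for each fixed convex combination of them.

Split the weight of each pair equally between $(S,S')$ and $(S',S)$, and put the weight of $\frac nTe_S$ on $(S,S)$. This is a symmetric law of a pair $(X_0,X_1)$, so it defines a chain on the support of its marginal. The convex combination is at most
$$\mathbb E\|u(X_0)-u(X_1)\|+\frac nT\,\mathbb E\,e_{X_0}(u).\tag{2}$$

Let $f(S)$ minimize $R_S$, and let $\lambda=T/(T+1)$. On the states of the chain, set
$$u=(1-\lambda)\sum_{j\ge0}\lambda^jP^jf=\sum_{t\ge1}t(1-\lambda)^2\lambda^{t-1}M_tf,$$
and set $u=f$ elsewhere. The values of $u$ lie in $W$. Jensen's inequality for a geometric variable with mean $1/(1-\lambda)$ gives
$$\mathbb E\|u(X_0)-u(X_1)\|\le C\sum_{t\ge1}t^{1-\theta}(1-\lambda)^2\lambda^{t-1}\le C(1-\lambda)^\theta\le CT^{-\theta}.$$

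Since $(T+1)u=f+TPu$, the convexity of $R_S$ gives
$$e_S(u)\le T\,\mathbb E\big[R_S(u(X_1))-R_S(u(X_0))\,\big|\,X_0=S\big].$$
We now symmetrize, as Bousquet and Elisseeff (2002) do for regularized minimizers. The function $D=R_{X_0}-R_{X_1}$ is $(2/n)$-Lipschitz, and $(X_0,X_1)$ is exchangeable. Therefore
$$\mathbb E\,e_{X_0}(u)\le\frac T2\,\mathbb E\big[D(u(X_1))-D(u(X_0))\big]\le\frac Tn\,\mathbb E\|u(X_0)-u(X_1)\|.$$
So (2) is at most $2CT^{-\theta}$, which proves the claim. The map given by the claim is the algorithm.

For general $\mathcal Z$, fix $w_0\in W$. By the Arzelà–Ascoli theorem, the functions $l(\cdot,z)-l(w_0,z)$ contain a finite $\eta$-net of themselves in the supremum norm. Replace each example by the first net element within distance $\eta$, and apply the finite case. This algorithm is measurable and has the same output stability. Its empirical error is larger by at most $2\eta$. Take $2\eta=CT^{1-\theta}/n$. $\square$

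### 6.2 Proofs of Lemma 3.4, Lemma 3.5 and Theorem 3.3

**Proof of Lemma 3.4:**

The sequence $t^\theta\mu(t)$ is unbounded. Hence infinitely many $t$ satisfy $t^\theta\mu(t)\ge1$ and $j^\theta\mu(j)\le t^\theta\mu(t)$ for all $j\le t$. Fix a large such $t$, and put
$$\nu=\mu(t),\qquad k=\big\lfloor20^{-1/(1-\theta)}\,t\big\rfloor.$$
Then $\nu\ge t^{-\theta}\ge c_\theta k^{-\theta}$.

Choose a chain and $f:V\to B_Y$ such that $u=M_tf$ has $\mathbb E\|u(X_0)-u(X_1)\|>0.9\nu$. By continuity, the probabilities may be taken rational. Choose an antisymmetric $x$ with values in $B_{Y^*}$ and $\langle x(a,b),u(a)-u(b)\rangle=\|u(a)-u(b)\|$. Reversibility gives
$$\phi(j)=\mathbb E\langle x(X_0,X_1),P^ju(X_0)-P^ju(X_1)\rangle.$$
Thus $\phi(0)>0.9\nu$. Also $|\phi(j)|\le\nu$, because $P^ju=M_tP^jf$.

Finally, $u-P^ju=\frac jtM_j(f-P^tf)$. For $1\le j\le k$, this gives
$$\phi(0)-\phi(j)\le\frac{2j}{t}\mu(j)\le2(j/t)^{1-\theta}\nu\le0.1\nu.\qquad\square$$

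**Proof of Lemma 3.5:**

Choose $0<\eta\le\nu/100$ with $(1-\eta)^k\ge0.9$. Then choose an integer $L\ge k$ with $4(1-\eta)^L\le\nu$.

*Step 1: a finite model of the chain on a tree.* This step is a periodic approximation as in Bowen (2003). Run the chain along the Cayley tree of $\mathbb F$, whose edges are $\{g,gs\}$. The root label $\xi_1$ is stationary, and each child is drawn independently from its parent according to $P$. By reversibility, the law of $(\xi_g)_{g\in\mathbb F}$ is invariant under left translations.

Let $B$ be the ball of radius $L$ in the tree. Since the probabilities are rational, there are a finite set $\Omega$ and maps $c_\omega:B\to V$ such that $c_\omega$ has the law of $(\xi_g)_{g\in B}$ when $\omega$ is uniform.

For a generator $s$, the families $(c_\omega(g))$ and $(c_\omega(sg))$, indexed by $g\in B\cap s^{-1}B$, have the same law. So there is a permutation $\omega\mapsto\omega s$ with $c_{\omega s}(g)=c_\omega(sg)$ whenever $g,sg\in B$. Its inverse satisfies the same identity for $s^{-1}$. These permutations define a right action of $\mathbb F$. Put $\xi(\omega)=c_\omega(1)$. Induction along a reduced word gives $\xi(\omega g)=c_\omega(g)$ for $g\in B$.

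Free groups are residually finite. We can therefore choose a finite quotient $\Gamma$ of $\mathbb F$ through which the action factors, and whose Cayley graph is $4$-regular with girth greater than $k$. For $v\in\Gamma$, define
$$u_v(\omega)=u(\xi(\omega v)),\qquad a_{v,s}(\omega)=x(\xi(\omega v),\xi(\omega vs)),$$
and let $\psi(v,v')=\sum_{s\in\Sigma}\mathbb E_\omega\langle a_{v,s},u_{v'}\rangle$. Always $|\psi|\le4$.

Suppose that $v'=vg$, where $g$ is a shortest such word and has length $j\le L$. The term for $s$ equals $\mathbb E\langle x(\xi_1,\xi_s),u(\xi_g)\rangle$. By the Markov property, it is $-\phi(j-1)/2$ if $g$ begins with $s$, and $\phi(j)/2$ otherwise. Thus $\psi=2\phi(0)$ for $j=0$, and $\psi=(3\phi(j)-\phi(j-1))/2$ for $j\ge1$. Hence
$$\psi(v,v')\ge0.7\nu\ \text{ if }d(v,v')\le k,\qquad|\psi(v,v')|\le2\nu\ \text{ if }d(v,v')\le L.\tag{3}$$

*Step 2: data sets.* Color the edges of the Cayley graph of $\Gamma$ independently and uniformly with $k$ colors. A fixed simple path with $k$ edges uses at most $k/8$ colors with probability at most $2^k8^{-k}=4^{-k}$. It shares an edge with at most $k^23^{k-1}$ such paths, itself included. For large $k$, we have $e\,k^23^{k-1}4^{-k}\le1$. By the Lovász local lemma, there is a coloring in which every such path uses more than $k/8$ colors. Let $E_1,\dots,E_k$ be its color classes.

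We pass to the mod-2 homology cover, a device used for embeddings by Arzhantseva, Guentner, and Špakula (2012) and Ostrovskii (2012). Let $H$ consist of the pairs $h=(v,p)$, where $v\in\Gamma$ and $p$ is an edge set whose set of odd-degree vertices is $\{1\}\triangle\{v\}$. Define
$$hs=\big(vs,\ p\,\triangle\,\{\{v,vs\}\}\big),\qquad Z_h=\{(i,p\cap E_i):1\le i\le k\}.$$
One move changes $p$ in exactly one color class, which proves (a).

For $h'=(v',p')$, the odd-degree vertices of $p\triangle p'$ are $\{v\}\triangle\{v'\}$. So this edge set contains a path from $v$ to $v'$, and
$$|p\triangle p'|\ge d(v,v').\tag{4}$$
If $\Delta(h,h')\le1/8$, then $p\triangle p'$ uses at most $k/8$ colors. It then contains no simple path with $k$ edges, and by the girth bound it contains no cycle. A forest with at most two odd-degree vertices is a single path or is empty. Therefore
$$\Delta(h,h')\le1/8\ \Longrightarrow\ |p\triangle p'|<k.\tag{5}$$

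*Step 3: damping distant hypotheses.* Independently of $\omega$, let $Q$ contain each edge independently with probability $\eta/2$. Put $\chi_h=(-1)^{|Q\cap p|}$. Then
$$K(h,h'):=\mathbb E\,\chi_h\chi_{h'}=(1-\eta)^{|p\triangle p'|}.$$
The $Y$-valued $L_r$ space over the finite probability space of $(\omega,Q)$ is isometric to a finite $\ell_r$-sum of copies of $Y$. In this space and its dual, paired by expectation, define
$$U_h=\chi_hu_v,\qquad x_{h,s}=\tfrac12(\chi_h+\chi_{hs})\,a_{v,s}.$$
Both have norm at most one, and (b) follows from the antisymmetry of $x$. Since $|K(hs,h')-K(h,h')|\le\eta$,
$$\sum_s\langle x_{h,s},U_{h'}\rangle\ge K(h,h')\,\psi(v,v')-2\eta.$$

If $\Delta(h,h')\le1/8$, then (3), (4) and (5) bound the right side below by $0.63\nu-2\eta\ge\nu/2$. For an arbitrary pair, it is at least $-3\nu$. This follows from (3) when $d(v,v')\le L$, and from (4) and the choice of $L$ otherwise. Since $\frac12-\frac{28}{8}=-3$, these two bounds prove (c). $\square$

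**Proof of Theorem 3.3:**

By Corollary 3.2, $\kappa\le1/2$. Fix $\theta\in(\kappa,1)$, and apply the two lemmas with the $r$ of Definition 2.3. It suffices to build a linear problem in $Y\oplus_r\ell_r(Y)=\ell_r(Y)$. Self-similarity and the Hahn–Banach theorem transfer it to $Y$, with all losses divided by a constant that depends only on $Y$.

By Fact A, there are $x_z\in B_{Y^*}$ for $z\in\bigcup_hZ_h$, and $y_h\in B_Y$ for $h\in H$, with
$$\langle x_z,y_h\rangle=\tfrac12k^{-\alpha}\,\mathbf 1[z\in Z_h].$$
Let $W$ be the convex hull of the points $w_h=\frac12(y_h,U_h)$. The instances are the elements $z$, with linear loss $(-x_z,0)$, and the pairs $(h,s)$, with linear loss $(0,x_{h,s})$. Let $\mathcal P_h$ be uniform on $Z_h$. Under $\mathcal P_h$, the excess risk of $w_{h'}$ is $\frac14k^{-\alpha}\Delta(h,h')$.

Fix an algorithm, and let $\bar w_h=\mathbb EA_S$ for $S\sim\mathcal P_h^n$. Write $\bar w_h$ as a convex combination of the $w_{h'}$. By linearity, the average of $\Delta(h,h')$ under these weights is at most $4k^\alpha\mathcal E(A)$. Property (c) then gives
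$$\sum_sl(\bar w_h,(h,s))\ge\nu\big(\tfrac14-56k^\alpha\mathcal E(A)\big).\tag{6}$$

We now sum over the finite graph, as in the proof that graphs of large girth fail property A (Willett 2011). By (a), samples from $\mathcal P_h$ and $\mathcal P_{hs}$ can be coupled to differ in $n/k$ positions on average. Using (b) and the bijection $(h,s)\mapsto(hs,s^{-1})$, we get
$$\frac1{|H|}\sum_{h,s}l(\bar w_h,(h,s))=\frac1{2|H|}\sum_{h,s}\big[l(\bar w_h,(h,s))-l(\bar w_{hs},(h,s))\big]\le\frac{2n\beta(A)}{k}.\tag{7}$$

By (6) and (7), every algorithm satisfies
$$\mathcal E(A)\ge\frac{k^{-\alpha}}{448}\qquad\text{or}\qquad\beta(A)\ge\frac{k\nu}{16n}\ge\frac{c_\theta k^{1-\theta}}{16n}.$$
For $n=\lceil k^{1+\alpha-\theta}\rceil$, both lower bounds have order $n^{-\alpha/(1+\alpha-\theta)}$. This holds for infinitely many $n$, so $\sigma\le\alpha/(1+\alpha-\theta)$. Let $\theta$ decrease to $\kappa$. $\square$

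### 6.3 Proof of Theorem 4.1

We use a driftless walk by increasing maps, of the kind studied by Deroin et al. (2013), and the link between Ramsey's theorem and almost invariant measures (Moore 2013). We also recall a 2026 preprint on Markov *type* and superreflexivity that builds reversible chains from increasing maps. We have not verified that reference, and we use no result from it.

*Step 1: a slow walk on the line.* Let $m=1+\lceil2t^{1/3}\rceil\le4t^{1/3}$. Let $g_0$ be the increasing bijection of $\mathbb R$ that is the identity outside $(-1,2)$, is affine on $[-1,0]$ and on $[0,2]$, and has $g_0(0)=1$. Put $g_i(a)=i+g_0(a-i)$. Adding the three possibly nonzero terms shows that, for every $a$,
$$\sum_{i\in\mathbb Z}(g_i(a)-a)=\tfrac32,\qquad\sum_{i\in\mathbb Z}(g_i^{-1}(a)-a)=-\tfrac32.$$

Start at $0$, and repeatedly apply a uniformly random $g_i^{\pm1}$ with $-m\le i<m$. Inside $[-(m-1),m-1]$, each increment has mean zero and size at most one. It is nonzero with probability at most $3/(2m)$. Chebyshev's inequality for the stopped martingale gives
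$$\Pr\big(\text{the walk leaves this interval within }t\text{ steps}\big)\le\frac{3t}{2m(m-1)^2}\le\frac3{16}.\tag{8}$$

*Step 2: a finite reversible model.* Let $D$ be the finite set of images of the integers in $[-m,m]$ under compositions of at most $t$ of these maps. Put $D_i=D\cap g_i^{-1}(D)$, and fix $\delta>0$.

Consider arbitrary $[0,1]$-valued functions $\zeta_i$ on the $|D_i|$-element subsets of $[N]$. If $N$ is large in terms of $|D|$, $m$ and $\delta$, Ramsey's theorem gives a $|D|$-element set on whose subsets each $\zeta_i$ varies by at most $\delta/(4m)$. Hence some strictly increasing $\varphi:D\to[N]$ satisfies
$$\sum_i\big[\zeta_i(\varphi(D_i))-\zeta_i(\varphi(g_iD_i))\big]\le\delta/2.$$

By the minimax theorem, there is a random increasing $\varphi$ for which the total variation distances between the laws of $\varphi(D_i)$ and $\varphi(g_iD_i)$ sum to at most $\delta/2$. After rational approximation, we may take $\varphi=\varphi_v$ with $v$ uniform on a finite set $V$, and each distance at most $\delta$. Matching equal sets gives permutations $\tau_i$ of $V$ such that, for each $i$,
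$$\varphi_{\tau_iv}\circ g_i=\varphi_v\ \text{ on }D_i,\quad\text{for all but a }\delta\text{ fraction of }v.\tag{9}$$
Let the chain on $V$ apply a uniformly random $\tau_i^{\pm1}$. It is reversible for the uniform law.

*Step 3: telescoping.* Take $x_a,y_b$ from Fact B with $c=1/2$. Set $f(v)=y_{\varphi_v(0)}$ and $u=M_tf$. Since $g_i(i)=i+1$, equation (9) gives
$$\begin{aligned}2m\,\mathbb E\|u(X_0)-u(X_1)\|&\ge\sum_{i=-m}^{m-1}\mathbb E_v\langle x_{\varphi_v(i)},u(v)-u(\tau_iv)\rangle\\&\ge\sum_{i=-m}^{m-1}\mathbb E_v\langle x_{\varphi_v(i)}-x_{\varphi_v(i+1)},u(v)\rangle-2m\delta\\&=\frac1{2t}\sum_{j=0}^{t-1}\Pr\big(\varphi_{X_0}(-m)\le\varphi_{X_j}(0)<\varphi_{X_0}(m)\big)-2m\delta.\end{aligned}$$

Let $G_1,\dots,G_j$ be the maps $g_i^{\pm1}$ corresponding to the first $j$ moves. Except with probability at most $t\delta$, equation (9) applies at every move. In that case,
$$\varphi_{X_j}(0)=\varphi_{X_0}\big(G_1^{-1}\cdots G_j^{-1}(0)\big).$$
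The point $G_1^{-1}\cdots G_j^{-1}(0)$ has the law of the walk in Step 1 at time $j$. By (8), each probability above is at least $13/16-t\delta$. Letting $\delta\to0$ yields $\mu(t)\ge13/(64m)\ge t^{-1/3}/20$. $\square$

### 6.4 Proof of Theorem 4.2

*Step 1: the space.* We use finite versions of an interpolation space studied by Pisier and Xu (1987). For $F:\{0,\dots,N\}\to\mathbb R$ with $F(0)=0$, let
$$V_p(F)=\sup_{i_0<\dots<i_m}\Big(\sum_{b=1}^m|F(i_b)-F(i_{b-1})|^p\Big)^{1/p},$$
$$|F|_j=\max\big\{2^{j/3}\|F\|_\infty,\ 2^{-2j/3}V_1(F)\big\}\qquad(j\ge0).$$
Let $J_N$ be the space of these functions with the norm
$$\|F\|=\inf\Big\{\Big(\sum_j|F_j|_j^3\Big)^{1/3}:\ F=\sum_jF_j\text{ is a finite sum}\Big\}.$$

We have $\|F\|\le|F|_0=V_1(F)$, and Hölder's inequality gives $\|F\|_\infty\le3\|F\|$. So the unit step functions and one third of the point evaluations, indexed in reverse order, form a system as in Fact B with $c=1/3$.

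Let $Y_0$ be the $\ell_3$-sum of countably many copies of every $J_N$. It is self-similar and is not online learnable. Its dual contains $\ell_{3/2}$, so $\alpha\le1/3$. By Corollary 3.2, it remains only to prove the bound on $\mu(t)$.

*Step 2: a cubic inequality.* Fix a chain and $F:V\to J_N$. Put $U=M_tF$ and $G=U(X_0)-U(X_1)$. We claim that, for every $j$,
$$\mathbb E\,V_3(G)^3\le\frac{120}{t}\,\mathbb E\,|F(X_0)|_j^3.\tag{10}$$

Extend all functions piecewise linearly to $[0,N]$, and let $w=M_t|F'|$, so that $|U'|\le w$. Since $|a-b|^3\le4|a^3-b^3|$, we have $V_3(G)^3\le12\int G^2|G'|$. By the symmetry of $(X_0,X_1)$,
$$\mathbb E\,V_3(G)^3\le24\int_0^N\mathbb E\big[G^2\,w(X_0)\big].$$
At almost every point of $[0,N]$, reversibility and the identity $(I-P)M_t=(I-P^t)/t$ give
$$\begin{aligned}\mathbb E[G^2w(X_0)]&=2\,\mathbb E[Uw\,(U-PU)]+\mathbb E[U^2(Pw-w)]\\&\le\frac2t\,\mathbb E\big[|U|\,w\,|F-P^tF|\big]+\frac1t\,\mathbb E\big[U^2\,P^t|F'|\big],\end{aligned}$$
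where all functions on the right are evaluated at $X_0$.

Let $a_\infty$ and $a_1$ be the $L_3$ norms of $\|F(X_0)\|_\infty$ and $V_1(F(X_0))$. Integrate over $[0,N]$, apply Hölder's inequality, and use that $P$ contracts $L_3$. The two terms contribute at most $4a_\infty^2a_1/t$ and $a_\infty^2a_1/t$. Since $a_\infty^2a_1\le\mathbb E|F(X_0)|_j^3$, this proves (10).

*Step 3: from cubic variation to the norm.* Let $t\ge2$ and $L=\lceil\log_2t\rceil$. We claim that, for each $j$, every $G\in J_N$ has a decomposition
$$G=\sum_{i\ge0,\ |i-j|\le L}G_i,\qquad|G_i|_i\le4V_3(G)+2t^{-1/3}|G|_j.\tag{11}$$

We may assume $b:=V_3(G)>0$. Define $G^{(i)}$ from left to right, starting at $0$. It keeps its current value until $G$ differs from that value by more than $2^{-i/3}b$, and then it is reset to the value of $G$. There are fewer than $2^i$ resets. Hence $G^{(0)}=0$, and
$$\|G-G^{(i)}\|_\infty\le2^{-i/3}b,\qquad\|G^{(i)}\|_\infty\le\|G\|_\infty,\qquad V_1(G^{(i)})\le\min\{V_1(G),2^{2i/3}b\}.$$

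Put $i_0=\max\{0,j-L\}$ and $i_1=j+L$. These bounds give
$$|G^{(i_0)}|_{i_0}\le b+t^{-1/3}|G|_j,\qquad|G^{(i+1)}-G^{(i)}|_i\le3b,\qquad|G-G^{(i_1)}|_{i_1}\le b+2t^{-1/3}|G|_j.$$
Telescoping from $i_0$ to $i_1$ proves (11).

*Step 4: summing the scales.* Given $F:V\to J_N$, take any decomposition $F=\sum_jF_j$ at each state. Put
$$D_j=M_tF_j(X_0)-M_tF_j(X_1),\qquad c_j=4V_3(D_j)+2t^{-1/3}|D_j|_j.$$
Apply (11) to each $D_j$, and collect the terms with equal index $i$. The triangle inequality in $\ell_3$ gives
$$\Big\|\sum_jD_j\Big\|\le(2L+1)\Big(\sum_jc_j^3\Big)^{1/3}.$$

Let $a_j=(\mathbb E|F_j(X_0)|_j^3)^{1/3}$. The $L_3$ norm of $|D_j|_j$ is at most $2a_j$. By (10), the $L_3$ norm of $V_3(D_j)$ is at most $5t^{-1/3}a_j$. Thus $(\mathbb Ec_j^3)^{1/3}\le24t^{-1/3}a_j$. Taking the infimum over decompositions, we obtain
$$\mathbb E\|M_tF(X_0)-M_tF(X_1)\|^3\le\frac{24^3(2L+1)^3}{t}\,\mathbb E\|F(X_0)\|^3.$$
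This inequality does not depend on $N$, and it adds over the coordinates of an $\ell_3$-sum. It therefore holds in $Y_0$, and $\mu(t)\le24(2\lceil\log_2t\rceil+1)\,t^{-1/3}$. $\square$
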